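# The price of a varying support size in compressed gradient descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— The dynamic gradient quantizer lets each gradient decide how many of its signs are transmitted. Its known guarantee for smooth convex losses is polynomial in the dimension $n$, but assumes a bound on the distance from all iterates to a minimizer. We ask what the method costs when only the initial distance is bounded. For large $n$, reaching relative accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(n^{1/8})}$ iterations and bits in the worst case, for every $\varepsilon$ between $\exp(-n^{3/8})$ and an absolute constant. The cost is therefore superpolynomial in $n$ even at fixed accuracy, whereas the greedy and ternary quantizers have polynomial cost. The cause is oscillation of the support size, and forbidding the size to decrease restores a polynomial bound. By the same construction, interleaving exact gradient steps with greedy coordinate steps has worst-case complexity $\varepsilon^{-\Theta(n^{1/4})}$.**

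## I. INTRODUCTION

Khirirat, Johansson and Alistarh [1] analyzed gradient descent under three compression schemes: the $K$-greedy quantizer, the ternary quantizer, and the dynamic quantizer of [2]. The last one adapts its support size to the gradient, and it used the fewest bits in their experiments. For convex losses, [1, Theorem 3] bounds its error after $k$ steps by $\mathcal O(\sqrt n\,LR^2/k)$, provided that every iterate stays within distance $R$ of a minimizer. Later work on adaptive sparsification keeps this hypothesis [3]. For exact gradient descent, $R$ is just the initial distance [4]. Under compression, $R$ depends on the trajectory, and so it can hide part of the cost.

Existing results do not determine this cost. The analysis in [2] requires strong convexity. Compression can be viewed as a relative gradient error, for which worst-case analyses [5] and lower bounds [6] are available, but there an adversary chooses the errors. The same holds for weak greedy approximation, where the exponent of the rate is known to shrink with the quality of the selected direction [7], [8]. The counterexamples in [9] concern non-convergence of other descent methods. We know of no earlier superpolynomial lower bound for any of the quantizers in [1].

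We determine the order of the worst-case exponent for the dynamic quantizer, and for greedy sparsification with a varying number of entries. The upper bounds combine an argument from greedy approximation [7], [10] with norms tailored to the quantizers. Our main contribution is the matching lower bounds. For the dynamic quantizer, the adversary chooses only the loss and the starting point, and one instance works for all admissible step sizes.

### A. Notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms, and $N^*$ for the dual of a norm $N$. The *top $r$ entries* of $g$ are its $r$ entries of largest magnitude, with ties broken arbitrarily. Their $\ell_1$ and $\ell_2$ norms are $\|g\|_{r,1}$ and $\|g\|_{r,2}$. We set $\mathrm{sgn}(0)=0$ and $t_+=\max\{t,0\}$.

## II. PROBLEM FORMULATION

We minimize $f:\mathbb R^n\to\mathbb R$ under two assumptions.

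*Assumption 1:* The function $f$ is convex and $\nabla f$ is $L$-Lipschitz.

*Assumption 2:* There is a minimizer $x^\star$ with $\|x_0-x^\star\|\le R_0$.

With $g_k=\nabla f(x_k)$, quantizers $Q_k$ and step sizes $\gamma_k>0$, the iteration is
$$x_{k+1}=x_k-\gamma_kQ_k(g_k). \tag{1}$$
For $\varepsilon\in(0,1)$, its cost is
$$T_\varepsilon=\inf\{k: f(x_k)-f^\star\le\varepsilon LR_0^2\}.$$
Exact gradient descent has $T_\varepsilon=\mathcal O(1/\varepsilon)$. As in [1], each message is encoded separately, and a real number occupies a fixed number $b$ of bits.

## III. GRADIENT COMPRESSION

We measure a quantizer by how close it comes to a steepest descent direction in some norm.

*Definition 1:* Let $N$ be a norm with $\|x\|_\infty\le N(x)\le\|x\|_1$. A quantizer $Q$ is *$\lambda$-steep for $N$* if
$$N(Q(g))\,N^*(g)\le\lambda\langle g,Q(g)\rangle\quad\text{for all }g.$$

The number $1/\lambda$ plays the role of the weakness parameter in [7]. A bounded relative error quantizer in the sense of [1] satisfies $\langle g,Q(g)\rangle\ge\alpha\|g\|^2$ and $\|Q(g)\|^2\le\beta\|g\|^2$, so it is $\sqrt\beta/\alpha$-steep for the Euclidean norm. Other norms can do much better. The lemmas in this section are proved in Appendix I.

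### A. Sparsification

*Definition 2:* The $K$-greedy quantizer $Q_G^K$ keeps the top $K$ entries of $g$ and sets the others to zero.

*Lemma 1:* The quantizer $Q_G^K$ is $1$-steep for the dual of $\|\cdot\|_{K,2}$. There is also a single norm for which $Q_G^1,\dots,Q_G^K$ are all $K^{1/4}$-steep.

For $K=1$, this is the familiar view of greedy coordinate descent as steepest descent in $\ell_1$ [11].

### B. Sign quantization

*Definition 3:* The quantizer $Q_S^K$ replaces each of the top $K$ entries $g_i$ by $\|g\|\,\mathrm{sgn}(g_i)$ and sets the others to zero. The ternary quantizer is $Q_S^n$.

*Lemma 2:* The quantizer $Q_S^K$ is $1$-steep for the dual of $\|\cdot\|_{K,1}$.

### C. Sign quantization with a dynamic support

*Definition 4 ([1], [2]):* The dynamic quantizer is $Q_D(g)=Q_S^{K(g)}(g)$, where
$$K(g)=\min\{r\ge1:\|g\|_{r,1}\ge\|g\|\}.$$

One message takes $K(g)(\log_2n+1)+b$ bits.

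*Lemma 3:* If $g$ has $\sigma\ge1$ nonzero entries, then $K(g)\le\lceil\sqrt\sigma\rceil$. Moreover, $Q_D$ is $\lceil\sqrt n\rceil^{1/4}$-steep for a suitable norm.

The first claim is essentially [2, Lemma F.1]. The second improves the Euclidean value of $\lambda$ from order $n^{1/4}$ to order $n^{1/8}$.

## IV. CONVERGENCE ANALYSIS

The *standard step sizes* are those of [1]: $\gamma_k=1/L$ for a greedy quantizer, and $\gamma_k=1/(K_kL)$ for $Q_S^{K_k}$ with $K_k\ge K(g_k)$. The latter covers the ternary and dynamic quantizers.

*Theorem 1:* Let Assumptions 1 and 2 hold, and run (1) with these quantizers and step sizes. Suppose that $Q_k$ is $\lambda$-steep for $N_k$, where $N_0\ge N_1\ge\cdots$. Then
$$T_\varepsilon\le3n^3\varepsilon^{-4\lambda-1},\qquad \|x_k-x^\star\|\le n\,\varepsilon^{-2\lambda}R_0\quad\text{for }k<T_\varepsilon .$$

*Proof:* See Appendix II. ∎

For the ternary quantizer, and for the $K$-greedy quantizer with fixed $K$, we have $\lambda=1$ and the cost is polynomial. We record this only for comparison. For the dynamic quantizer the exponent grows like $n^{1/8}$, and we now show that it must.

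### A. Matching lower bounds

We allow any positive step sizes, even adaptive ones, such that
$$\|x_{k+1}-x_k\|\le2\|g_k\|/L. \tag{2}$$
For $Q_D$, this includes the whole range $\gamma_k\le2/(K(g_k)L)$ in which [1, Lemma 5] guarantees descent. Below, $c$, $\varepsilon_0$ and $n_0$ are positive absolute constants.

*Theorem 2 (Dynamic quantizer):* Let $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, and put
$$M=\exp\big(c\min\{n^{1/8}\ln(1/\varepsilon),\ \sqrt n\}\big).$$
There are $f$ and $x_0$ satisfying Assumptions 1 and 2 such that every run of (1) with $Q_k=Q_D$ that obeys (2) has $T_\varepsilon\ge M$. If $T_\varepsilon$ is finite, some earlier iterate is at distance at least $MR_0$ from every minimizer.

*Proof:* See Appendix II. ∎

If (2) is relaxed by a factor $\Gamma\ge1$, the theorem holds with $\Gamma\varepsilon$ in place of $\varepsilon$ in the hypothesis and in $M$. Indeed, the same $f$ satisfies Assumption 1 with constant $\Gamma L$.

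*Corollary 1:* Let $n\ge n_0$ and $\exp(-n^{3/8})\le\varepsilon\le\varepsilon_0$. For the dynamic quantizer with standard step sizes, the worst-case values of $T_\varepsilon$, of the total number of bits, and of $\max_{k<T_\varepsilon}\|x_k-x^\star\|/R_0$ are all
$$\varepsilon^{-\Theta(n^{1/8})}.$$

*Proof:* Combine Lemma 3 with Theorems 1 and 2. The message length and the other factors polynomial in $n$ are absorbed in the exponent. ∎

Thus the constant $R$ in [1, Theorem 3] can be superpolynomially larger than $R_0$. The effect also occurs when the transmitted entries are exact.

*Theorem 3 (Varying sparsity):* Let $n\ge K\ge n_0$ and $\varepsilon\le\varepsilon_0$. There are $f$ and $x_0$ satisfying Assumptions 1 and 2, and a sequence $K_k\in\{1,K\}$, such that (1) with $Q_k=Q_G^{K_k}$ and $\gamma_k=1/L$ has
$$T_\varepsilon\ge\exp\big(c\min\{K^{1/4}\ln(1/\varepsilon),\ K\}\big).$$

*Proof:* See Appendix II. ∎

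For $K=n$, each step is either an exact gradient step or a greedy coordinate step. Either kind alone has polynomial cost. By Lemma 1 and Theorems 1 and 3, the worst interleaving costs $\varepsilon^{-\Theta(n^{1/4})}$ when $\exp(-n^{3/4})\le\varepsilon\le\varepsilon_0$.

### B. A support size that never decreases

One stored integer repairs the dynamic quantizer.

*Corollary 2:* Let Assumptions 1 and 2 hold. With $K_k=\max_{t\le k}K(g_t)$, $Q_k=Q_S^{K_k}$ and $\gamma_k=1/(K_kL)$, we have $T_\varepsilon\le3n^3\varepsilon^{-5}$.

*Proof:* The norms $\|\cdot\|_{K_k,1}$ are nondecreasing in $k$, so their duals are nonincreasing. Apply Lemma 2 and Theorem 1. ∎

This variant still has $\alpha=1$, $\beta=K_k\le\lceil\sqrt n\rceil$ and the same worst-case message length. Table I collects the results.

| Quantizer | $\lambda$ | Worst-case iterations and bits |
|---|---|---|
| Greedy, fixed $K$ | $1$ | polynomial in $n$ and $1/\varepsilon$ |
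| Ternary | $1$ | polynomial in $n$ and $1/\varepsilon$ |
| Dynamic | $\lceil\sqrt n\rceil^{1/4}$ | $\varepsilon^{-\Theta(n^{1/8})}$ |
| Dynamic, nondecreasing size | $1$ | polynomial in $n$ and $1/\varepsilon$ |
| Greedy, arbitrary $K_k$ | $n^{1/4}$ | $\varepsilon^{-\Theta(n^{1/4})}$ |

TABLE I. Complexity in terms of the initial distance, for the ranges of $n$ and $\varepsilon$ stated above.

## V. WORST-CASE INSTANCES

One construction serves Theorem 2 (*case D*) and Theorem 3 (*case G*). In case D, let $m=\lceil\sqrt n\rceil$ and $J_{\max}=n/(2m)-3$. In case G, let $m$ be the power of two in $(K/4,K/2]$ and $J_{\max}=m-3$. Fix an integer $1\le J\le J_{\max}$, and put
$$\eta=10^{-3},\quad\delta=160\,m^{-1/4},\quad\delta_0=\eta,\quad\delta_i=\delta\ \ (i\ge1),\quad\rho_i=\eta4^{-i}.$$
We take $n_0$ large enough that $\delta\le\eta$.

Choose mutually orthogonal vectors $p_0,\dots,p_{J+2}$ as follows. For even $i$, the vector $p_i$ has one nonzero entry, equal to $s_i=\delta_i4^{-i}$, in a coordinate that no other vector uses. For odd $i$, it has $m$ nonzero entries of magnitude $s_i$:

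- **Case D.** Here $s_i=256\cdot4^{-i}/m$, the entries are positive, and all supports are disjoint. At least $n/2$ coordinates remain, which we call the *padding*. Let $z$ be the unit vector with equal positive entries on the padding and zeros elsewhere.
- **Case G.** Here $s_i=256\cdot4^{-i}/\sqrt m$. These vectors share one support and take their signs from distinct rows of a Hadamard matrix. Let $z=0$.

In both cases,
$$s_{i+2}\le s_i/16,\qquad\|p_i\|\le256\cdot4^{-i}. \tag{3}$$

Write $u_i(x)=\langle p_i,x\rangle$ and
$$\ell_j=u_j-\delta_ju_{j+1}-2u_{j+2},\qquad0\le j\le J.$$
We smooth the maximum of $0,\ell_0,\dots,\ell_J$ in the manner of [12]:
$$F(x)=\max_{w\ge0,\ \sum_jw_j\le1}\ \sum_{j=0}^J\Big(w_j\ell_j(x)-\frac{\rho_j}2w_j^2\Big). \tag{4}$$
Let $w=w(x)$ be the unique maximizer, set $w_{J+1}=0$, and define
$$\psi=12\sum_{i\le J,\ i\text{ even}}4^{-i}\min\{4w_i,(\delta_i-4w_{i+1})_+\},\qquad G(x)=\sum_{j=0}^Jw_j\nabla\ell_j+\psi z .$$
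Lemma 4 below provides a smooth convex $f$ with value $F$ and gradient $G$ on $H=\{x:\langle z,x\rangle=0\}$. The origin minimizes $f$. We start at $x_0=p_0/\|p_0\|^2$, so that $u_0=1$, all other $u_i$ vanish, and $R_0=10^3$.

Informally, the run passes through stages in which $\ell_0,\ell_1,\dots$ are the largest piece in turn. In stage $j$ the quantizer moves mainly along $p_{j+1}$, so $u_{j+1}$ catches up with $u_j$ while $f$ loses only a fraction $\mathcal O(\delta)$ of its value. For even $j$, this needs a support of order $m$ and $s_{j+1}\gtrsim s_j/(\delta m)$. The term $\psi z$ forces such a support by inflating the gradient norm, although the padding is never transmitted. For odd $j$, that term is switched off, the support has size $\mathcal O(\sqrt m)$, and we need $s_{j+1}\gtrsim\sqrt m\,s_j/\delta$.

Two stages therefore scale the gradient by a factor of order $1/(\delta^2\sqrt m)$. With $\delta$ a large multiple of $m^{-1/4}\approx n^{-1/8}$, the gradient decays geometrically while the loss hardly changes. By convexity, the iterates must then be receding from the solution set.

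## VI. CONCLUSIONS

Measured from the initial distance, the dynamic quantizer has worst-case cost $\varepsilon^{-\Theta(n^{1/8})}$, and it is the only one of the three quantizers in [1] whose cost is superpolynomial. Keeping its support size nondecreasing removes the effect.

The lower bounds are asymptotic. Our constants are not optimized and the proofs require extremely large $n$, so they do not conflict with the experiments in [1]. They concern iteration (1) itself, and do not cover added regularization, unrestricted line search, or joint encoding of successive messages. The exponent for $\varepsilon$ far below $\exp(-n^{3/8})$ is also not determined here.

## APPENDIX I
## DERIVATION OF STEEPNESS PARAMETERS

Each norm $N^*$ below lies between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Hence so does its dual $N$.

### Greedy quantizer

By Cauchy–Schwarz, $\langle y,Q_G^q(g)\rangle\le\|y\|_{q,2}\|g\|_{q,2}$, with equality for $y=g$. Taking $q=K$ gives the first claim.

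For the second, let $N^*(g)=\max_{r\le K}r^{-1/4}\|g\|_{r,2}$ and $q\le K$. The same inequality gives $N(Q_G^q(g))\le q^{1/4}\|g\|_{q,2}$. Since $\|g\|_{r,2}\le\max\{1,\sqrt{r/q}\}\,\|g\|_{q,2}$, we also have $q^{1/4}N^*(g)\le K^{1/4}\|g\|_{q,2}$. Therefore
$$N(Q_G^q(g))N^*(g)\le K^{1/4}\|g\|_{q,2}^2=K^{1/4}\langle g,Q_G^q(g)\rangle .\qquad∎$$

### Sign quantizer

We have $\langle y,Q_S^K(g)\rangle\le\|g\|\,\|y\|_{K,1}$, with equality for $y=g$. For $N^*=\|\cdot\|_{K,1}$, this gives $N(Q_S^K(g))\le\|g\|$ and $\langle g,Q_S^K(g)\rangle=\|g\|N^*(g)$. ∎

### Dynamic quantizer

Let $r=\lceil\sqrt\sigma\rceil$, let $t$ be the $r$-th largest magnitude in $g$, and put $y=\|g\|_{r,1}-rt\ge0$. Then
$$\|g\|^2\le\sigma t^2+2ty+y^2\le(rt+y)^2,$$
so $K(g)\le r$.

Next, let $m=\lceil\sqrt n\rceil$, $\lambda=m^{1/4}$ and
$$\phi(r)=\max\{1,\sqrt r/\lambda\},\qquad N^*(g)=\max_{r\le m}\frac{\|g\|_{r,1}}{\phi(r)}.$$
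With $K=K(g)\le m$, we have $N(Q_D(g))\le\phi(K)\|g\|$ and $\langle g,Q_D(g)\rangle=\|g\|\,\|g\|_{K,1}$. It thus suffices to show that
$$\phi(K)\|g\|_{r,1}\le\lambda\phi(r)\|g\|_{K,1}\quad\text{for all }r\le m.$$
There are three cases, and in the last two we use $\sqrt r\le\lambda\phi(r)$.

- If $r\le K$, then $\|g\|_{r,1}\le\|g\|_{K,1}$ and $\phi(K)\le\lambda\le\lambda\phi(r)$.
- If $r>K$ and $K\le\lambda^2$, then $\phi(K)=1$ and $\|g\|_{r,1}\le\sqrt r\|g\|\le\sqrt r\|g\|_{K,1}$.
- If $r>K>\lambda^2$, then $\|g\|_{r,1}\le(r/K)\|g\|_{K,1}$ and $r/K\le\lambda^2$. Hence $\phi(K)\,r/K=\sqrt r\sqrt{r/K}/\lambda\le\sqrt r$. ∎

## APPENDIX II
## PROOFS OF MAIN RESULTS

### Proof of Theorem 1

Following the idea in [7], [10], we charge the growth of a norm to the relative decrease of the error. Put $V_k=f(x_k)-f^\star$ and $y_k=x_k-x_{k+1}$. The standard step sizes give $L\|y_k\|^2\le\langle g_k,y_k\rangle$ and $\langle g_k,y_k\rangle\ge\|g_k\|^2/(nL)$. By smoothness,
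$$V_k-V_{k+1}\ge\tfrac12\langle g_k,y_k\rangle\ge\frac{\|g_k\|^2}{2nL}. \tag{5}$$

Let $D_k=N_k(x_k-x^\star)$. Convexity gives $V_k\le N_k^*(g_k)D_k$. For $k+1<T_\varepsilon$, steepness and (5) yield
$$D_{k+1}\le D_k+N_k(y_k)\le D_k\Big(1+2\lambda\frac{V_k-V_{k+1}}{V_k}\Big)\le D_k\Big(\frac{V_k}{V_{k+1}}\Big)^{2\lambda}.$$
Since $D_0\le\sqrt nR_0$ and $V_0\le LR_0^2$, every $k<T_\varepsilon$ satisfies
$$\|x_k-x^\star\|\le\sqrt nD_k\le R:=n\varepsilon^{-2\lambda}R_0.$$

Now $\|g_k\|\ge V_k/R$, so (5) gives $1/V_{k+1}-1/V_k\ge1/(2nLR^2)$ for $k+1<T_\varepsilon$. Every $k<T_\varepsilon$ therefore satisfies $k\le2nLR^2/V_k<2n^3\varepsilon^{-4\lambda-1}$. ∎

### Lemma 4

This lemma shows that the padding term is compatible with convexity. Its last step is the known smooth convex extension argument [13], [14], included for completeness.

*Lemma 4:* Let $L=10^9$. There is an $f$ satisfying Assumption 1 with $f=F$ and $\nabla f=G$ on $H$. The origin minimizes $f$, with $f^\star=0$, and
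$$\|G(x)\|\le600\sum_j4^{-j}w_j(x). \tag{6}$$

*Proof:* Fix $x,y\in H$ and put $\omega_j=|w_j(x)-w_j(y)|$. By (3), $\|\nabla\ell_j\|\le352\cdot4^{-j}$. Also $|\psi(x)-\psi(y)|\le192\sum_j4^{-j}\omega_j$. Hence
$$\|G(x)-G(y)\|^2\le\Big(600\sum_j4^{-j}\omega_j\Big)^2\le\frac{4\cdot600^2}{3\eta}\sum_j\rho_j\omega_j^2\le L\sum_j\rho_j\omega_j^2 .$$
Since $w(0)=0$ and $G(0)=0$, the first inequality gives (6).

Strong concavity in (4), together with $\langle z,y-x\rangle=0$, gives
$$F(y)-F(x)-\langle G(x),y-x\rangle\ge\frac12\sum_j\rho_j\omega_j^2\ge\frac{\|G(x)-G(y)\|^2}{2L}. \tag{7}$$
Define
$$\varphi(\zeta)=\sup_{x\in H}\Big\{F(x)+\langle G(x),\zeta-x\rangle+\frac{\|G(x)\|^2}{2L}\Big\}.$$
For $y\in H$ and $\zeta_y=y-G(y)/L$, inequality (7) says that the supremum at $\zeta_y$ is attained by $x=y$. Thus $\varphi(\zeta_y)=F(y)-\|G(y)\|^2/(2L)$ and $G(y)\in\partial\varphi(\zeta_y)$.

The Moreau envelope $f(y)=\min_\zeta\{\varphi(\zeta)+\frac L2\|y-\zeta\|^2\}$ satisfies Assumption 1. For $y\in H$ the minimum is attained at $\zeta_y$, so $f(y)=F(y)$ and $\nabla f(y)=G(y)$. In particular $f(0)=0$ and $\nabla f(0)=0$. ∎

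### Lemma 5

This lemma describes a single step. For $0\le j<J$ and $\theta\in[0,1]$, say that $x$ is in *state $(j,\theta)$* if $x\in H$, $w_j(x)=1-\theta$ and $w_{j+1}(x)=\theta$. The states $(j,0)$ and $(j-1,1)$ coincide. We also write $(-1,1)$ for $(0,0)$, and omit terms with a negative index.

In case G, we choose $K_k=1$ if $x_k$ is in a state $(j,\theta)$ with $j$ even and $\theta>0$, and $K_k=K$ otherwise. Condition (2) then holds for $\gamma_k=1/L$.

Progress through a stage is measured by
$$d_j=\ell_{j+1}-\ell_j=-u_j+(1+\delta_j)u_{j+1}+(2-\delta_{j+1})u_{j+2}-2u_{j+3}. \tag{8}$$

*Lemma 5:* Let $x_k$ be in state $(j,\theta)$ with $0\le j<J$, assume (2), and put $h_i=u_i(x_{k+1})-u_i(x_k)$. Then $x_{k+1}\in H$, and $h_i=0$ unless $j\le i\le j+3$. Moreover:

1. $\|h\|_1\le\rho_j$.
2. $d_j(x_{k+1})-d_j(x_k)\ge\frac12\|h\|_1$.
3. If $\theta=0$, then $\sum_{i\ne j+1}|h_i|\le\delta_jh_{j+1}$.

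*Proof:* The gradient is $g_k=\sum_{i=j}^{j+3}a_ip_i+\psi z$, where
$$a_j=1-\theta,\quad a_{j+1}=\theta-(1-\theta)\delta_j,\quad a_{j+2}=-2(1-\theta)-\theta\delta_{j+1},\quad a_{j+3}=-2\theta .$$
Set $a_i=0$ for all other $i$. Note that $|a_{j+1}|\le1$ and $\max\{a_j,\delta_{j+1}\}\le|a_{j+2}|\le2$. If $\theta<\delta_j/4$, then $a_{j+1}\le-\delta_j/2$.

*Step 1: the padding does not move.* Consider case D with $\psi>0$. Exactly one even index $i\in\{j,j+1\}$ contributes to $\psi$, and it satisfies $\psi\le12s_i$ and $w_{i+1}<\delta_i/4$. Whether $i=j$ or $i=j+1$, it follows that $|a_{i+1}|\ge\delta_i/2$.

The $m$ entries of $g_k$ on the support of $p_{i+1}$ therefore have magnitude at least $\delta_is_{i+1}/2=32s_i/m$. The padding entries are at most $12s_i/\sqrt{n/2}\le24s_i/m$. Since $K(g_k)\le m$, no padding entry is selected. If $\psi=0$, the padding entries vanish. In either situation $x_{k+1}\in H$, and in case G this is trivial.

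*Step 2: signs.* For even $j$,
$$|a_{j+2}|s_{j+2}\ge\delta^24^{-j-2}=\begin{cases}25\sqrt m\,s_{j+1}&\text{in case D},\\25\,s_{j+1}&\text{in case G}.\end{cases} \tag{9}$$
The entries of $g_k$ on the supports of $p_{j+1}$ and $p_{j+3}$ have magnitude at most $s_{j+1}+2s_{j+3}\le\frac98s_{j+1}$. So for even $j$, the top entry lies in the coordinate of $p_j$ or of $p_{j+2}$.

In case G, a step thus either changes one such coordinate or uses the exact gradient, which has at most $m+2\le K$ nonzero entries. In case D, the supports are disjoint and the quantizer preserves signs. In both cases $a_ih_i\le0$, and $h_i=0$ whenever $a_i=0$. In particular $h_j\le0\le h_{j+2}$.

Claim 1 now follows from (2), (3) and (6):
$$\|h\|_1\le\tfrac43\cdot256\cdot4^{-j}\cdot1200/L\le\rho_j .$$

*Step 3: the dominant movement.* Put $X=|h_j|+|h_{j+2}|$ and $Y=|h_{j+1}|+|h_{j+3}|$. Call the pair $(j,\theta)$ *settled* if $\theta\ge\delta_j/4$ in case D, or if $\theta>0$ in case G. The pair $(-1,1)$ also counts as settled. We show that every settled pair satisfies
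$$10\,Y\le|a_{j+2}|\,X. \tag{10}$$
In case D, let $\tau=\gamma_k\|g_k\|$. Then $|h_i|$ equals $\tau s_i$ times the number of selected entries in the support of $p_i$.

- *Case D, $j$ even.* Here $\psi=0$, so $g_k$ has at most $2m+2$ nonzero entries, and Lemma 3 gives $K(g_k)\le2\sqrt m$. Thus $Y\le2\sqrt m\,\tau s_{j+1}$. The top entry is selected, so $X\ge\tau s_{j+2}$. Now apply (9).
- *Case D, $j$ odd.* Here $\psi=12s_{j+1}$. The selected magnitudes sum to at least $\|g_k\|\ge\psi$, and none lies in the padding, so $\sum_i|a_ih_i|\ge12\tau s_{j+1}$. The indices $j+1$ and $j+3$ contribute at most $\frac98\tau s_{j+1}$ to this sum. Hence $|a_{j+2}|X\ge\frac{87}8\tau s_{j+1}$, while $Y\le\frac{17}{16}\tau s_{j+1}$.
- *Case G, $j$ even.* Only the top entry is used, so $Y=0$.
- *Case G, $j$ odd.* Here $|h_i|=\gamma_k|a_i|\|p_i\|^2$ and $|a_{j+2}|\|p_{j+2}\|\ge64s_{j+1}$. Hence $|a_{j+2}|X\ge64^2\gamma_ks_{j+1}^2$, while $Y\le2\gamma_ks_{j+1}^2$.

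*Step 4: claims 2 and 3.* Claim 3 follows from (10) applied to the pair $(j-1,1)$.

For a settled pair, (10) gives $Y\le X/5$. By (8), $d_j$ then increases by at least $X-2Y\ge(X+Y)/2$.

For an unsettled pair, $a_{j+1}\le-\delta_j/2$, so $h_{j+1}\ge0$. In case G we have $\theta=0$ and $h_{j+3}=0$. In case D we have $|a_{j+3}|s_{j+3}<|a_{j+1}|s_{j+1}$, so an entry of $p_{j+3}$ is selected only if all entries of $p_{j+1}$ are. The two supports have equal size, whence $|h_{j+3}|\le h_{j+1}/16$. In both cases $d_j$ increases by at least $X+h_{j+1}-2|h_{j+3}|\ge\frac12\|h\|_1$. ∎

### Lemma 6

This lemma follows the run through all the stages.

*Lemma 6:* Assume (2). Then
$$f(x_k)\ge\tfrac12e^{-10\delta J} \tag{11}$$
holds either for all $k$, or for all $k$ up to and including a time $k_J$ at which $f(x_{k_J})\ge2^{-J-1}$ and $\|g_{k_J}\|\le600\cdot4^{-J}$.

*Proof:* We first give a test for the state. On the segment $w_j=1-\theta$, $w_{j+1}=\theta$, the objective in (4) is maximized by the projection of
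$$\frac{d_j+\rho_j}{\rho_j+\rho_{j+1}}$$
onto $[0,1]$. At that point, the larger of the two partial derivatives is at least $\ell_j-\rho_j$. The optimality conditions for (4) then show that $x\in H$ is in state $(j,\theta)$, with this $\theta$, whenever
$$\ell_j-\rho_j\ge0\quad\text{and}\quad\ell_j-\rho_j\ge\ell_i\ \text{ for all }i\notin\{j,j+1\}. \tag{12}$$

Let $k_0=0$, and let $k_{j+1}$ be the first time $k\ge k_j$ with $d_j(x_k)\ge\rho_{j+1}$. Stage $j$ runs from $k_j$ to $k_{j+1}$, possibly forever. Put $v_j=\ell_j(x_{k_j})$. We prove by induction that at each finite time $k_j$:

- (a) $v_j\ge2^{-j}$, and hence $\rho_j\le\eta2^{-j}v_j$.
- (b) $\sum_{i>j}|u_i|\le v_j/20$.
- (c) $\ell_{j-1}\le v_j-\rho_j$, $\ \ell_{j-2}\le-v_j/2$, and $\ell_i\le0$ for $i\le j-3$.

These hold for $j=0$. Assume them for some $j<J$. By (b), $d_j(x_{k_j})\in[-1.1v_j,-0.9v_j]$.

*During the stage.* Let $k_j\le k\le k_{j+1}$, and suppose that $x_{k_j},\dots,x_{k-1}$ are in states $(j,\cdot)$. Then $x_k\in H$, and we verify (12) there.

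By Lemma 5, $d_j$ has not decreased, and each step has raised it by at most $2\rho_j$. Hence $d_j(x_k)\le3\rho_j$. Call a step *pure* if it starts with $\theta=0$, that is, with $d_j\le-\rho_j$. Let $t$ be the sum of $h_{j+1}$ over the pure steps of the stage so far. Then $u(x_k)-u(x_{k_j})$ consists of $t$ in position $j+1$ plus a remainder $\xi$ supported on $\{j,\dots,j+3\}$.

By claim 2 of Lemma 5, $t\le2(1.1v_j+3\rho_j)\le3v_j$, and the values of $\|h\|_1$ over the other steps sum to at most $8\rho_j$. With claim 3,
$$\|\xi\|_1\le3\delta_jv_j+8\rho_j\le0.011\,v_j. \tag{13}$$
The coefficients of each $\ell_i$ and of $d_j$ are at most $2$ in magnitude, so $\xi$ changes each of them by at most $2\|\xi\|_1\le0.022v_j$. In particular,
$$0.975\,v_j\le(1-9\delta_j-16\eta2^{-j})\,v_j\le\ell_j(x_k)\le1.022\,v_j. \tag{14}$$

For $i\ge j+2$, (b) and (13) give $\ell_i(x_k)\le0.13v_j$. For $i\le j-3$, $\ell_i$ has not changed. Also $\ell_{j-2}(x_k)\le0$, by (c) and (13). It remains to check $i=j-1$.

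- If $d_j(x_k)\le-\rho_j$, all steps so far were pure, so they started in state $(j-1,1)$. By Lemma 5, $d_{j-1}$ has not decreased, and $\ell_{j-1}\le\ell_j-\rho_j$ still holds.
- If $d_j(x_k)>-\rho_j$, then (8) gives $(1+\delta_j)t+0.022v_j\ge0.899v_j$, so $t\ge0.87v_j$. Therefore $\ell_{j-1}(x_k)\le v_j-2t+0.022v_j\le-0.7v_j$.

This proves (12). Thus the whole stage stays in states $(j,\cdot)$, and (13) and (14) hold throughout it.

*At the end of the stage.* If $k_{j+1}$ is finite, then $v_{j+1}=\ell_j+d_j$ with $\rho_{j+1}\le d_j\le3\rho_j$. By (14),
$$0.975\,v_j\le(1-9\delta_j-16\eta2^{-j})\,v_j\le v_{j+1}\le1.025\,v_j. \tag{15}$$
Together with the bounds on the $\ell_i$ above, this gives (a) and (c) for $j+1$. The variables $u_i$ with $i\ge j+2$ have changed only through the remainders $\xi$ of stages $j-1$ and $j$. Their magnitudes therefore sum to at most $0.011(v_{j-1}+v_j)\le v_{j+1}/20$, which is (b).

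*Conclusion.* Since $1-y\ge e^{-1.1y}$ on $[0,0.025]$, (15) gives $v_j\ge0.95\,e^{-10\delta J}$. During stage $j$ we have $f\ge\ell_j-\rho_j/2\ge0.97v_j$, which proves (11). If all $J$ stages end, then $w_J(x_{k_J})=1$. Hence $f(x_{k_J})=v_J-\rho_J/2\ge2^{-J-1}$, and (6) bounds the gradient. ∎

### Proof of Theorems 2 and 3

Take $\varepsilon_0=10^{-32}$ and
$$J=\Big\lfloor\min\Big\{\frac{\ln(1/\varepsilon)}{20\,\delta},\ J_{\max}\Big\}\Big\rfloor .$$
For large $n_0$ we have $J\ge42$. Since $LR_0^2=10^{15}$, the right side of (11) is at least $\frac12\sqrt\varepsilon>\varepsilon LR_0^2$. By Lemma 6, either $T_\varepsilon=\infty$, or $k_J$ is finite and $T_\varepsilon>k_J$.

In the second case, convexity shows that the distance from $x_{k_J}$ to every minimizer is at least
$$\frac{f(x_{k_J})}{\|g_{k_J}\|}\ge\frac{2^J}{1200}\ge2^{J-21}R_0\ge2^{J/2}R_0 .$$
By (2) and (6), each step before $k_J$ has length at most $1$. Hence $k_J\ge(2^{J/2}-1)R_0\ge2^{J/2}$.

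Finally, $1/\delta=m^{1/4}/160$. So $J$ is at least an absolute constant times $\min\{n^{1/8}\ln(1/\varepsilon),\sqrt n\}$ in case D, and times $\min\{K^{1/4}\ln(1/\varepsilon),K\}$ in case G. ∎
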